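# Simultaneously Minimax Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In location estimation, we observe $n$ independent samples from a known distribution translated by an unknown amount $\mu$, and we must recover $\mu$. Gupta, Lee, Price and Valiant gave minimax-optimal estimators for every finite $n$. Their point estimator is tuned to one failure probability, and their confidence interval is tuned to one loss function. How well can a single estimator serve all of these choices? We answer this question with sharp constants, for arbitrary distributions.

1. A random quantile of the normalized likelihood has, for all $\delta$ at once, at most twice the minimax error for $\delta$, except with probability $\frac43\delta$. Neither constant can be lowered, however large the other is allowed to be.
2. A single confidence interval, failing with probability at most $\sqrt{2\delta}$, matches the minimax mean loss of level $1-\delta$ intervals for every nondecreasing loss on the width. If a factor $b>1$ in the loss is allowed, the failure probability drops to $\frac{\delta}{\lambda}\ln\frac1\delta+O_b(\delta)$, where $(e^\lambda-1)/\lambda=b$. For every $n\ge2$, both bounds are optimal up to an additive $O_b(\delta)$.

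## 1 Introduction

Let $P$ be a known distribution on $\mathbb R$. We observe $x_i=\mu+z_i$ for $i=1,\dots,n$, where the $z_i$ are i.i.d. from $P$, and we wish to estimate the shift $\mu$. We make no assumptions on $P$, which need not have moments or a density.

For regular $P$ and $n\to\infty$, the maximum likelihood estimator (MLE) is optimal, and its user never has to name a confidence level or a loss [Vaa00]. For finite $n$ and irregular $P$, the MLE can be far from optimal [GLPV22]. Gupta, Lee, Price and Valiant [GLPV23] gave two finite-sample replacements. Given $\delta$, their point estimator has the minimax error at confidence $1-\delta$, up to an arbitrarily small factor $1+\kappa$. Given $\delta$ and a loss $L$, their interval has the minimax expected loss of its width among intervals with coverage $1-\delta$.

Each guarantee is the best possible for its criterion, but says nothing about any other criterion. For example, take one sample from two very narrow spikes at distance 1, with masses $0.99$ and $0.01$. The estimator tuned to $\delta=0.001$ hedges between the spikes, so its error is always about $1/2$. At $\delta=0.05$, the minimax error is at most the width of a spike.

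Conflicts between confidence levels cannot always be resolved by better tuning. Suppose the normalized likelihood has a spike of mass $1/3$ and, very far away, a broad lump of mass $2/3$. At fine accuracy one should bet on the spike, and at coarse accuracy on the lump. The two optimal failure probabilities add up to 1, while the two failure probabilities of either bet add up to about $4/3$.

In this work we reverse the order of quantifiers in both theorems of [GLPV23], so that the estimator is fixed before the criterion is chosen. We determine the worst-case cost of doing so. For point estimation, the factor $4/3$ in the second example turns out to be the largest possible.

### 1.1 Our results and techniques

Estimators may be randomized. A *loss* is any nonnegative nondecreasing function on $[0,\infty)$.

**Point estimation at all confidence levels** Write the minimax failure probability and the minimax error as

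$$\delta_{\rm opt}(\epsilon)=\inf_{\tilde\mu}\sup_\mu\Pr(|\tilde\mu-\mu|>\epsilon),\qquad \epsilon_{\rm opt}(\delta)=\inf\{\epsilon\ge0:\delta_{\rm opt}(\epsilon)\le\delta\}.$$

These benchmarks use a different estimator for each $\epsilon$ or $\delta$. Algorithm 1 takes neither as input.

**Theorem 1.1.** *For every $P$ and $n$, the output $\hat\mu$ of Algorithm 1 satisfies, for all $\mu$ and all $\epsilon\ge0$,*

$$\Pr(|\hat\mu-\mu|>2\epsilon)\le\tfrac43\,\delta_{\rm opt}(\epsilon).$$

*In particular, for all $\delta\in(0,1)$, its error is at most $2\epsilon_{\rm opt}(\delta)$ with probability at least $1-\frac43\delta$. Moreover, for every loss $L$,*

$$\mathbb E\,L(|\hat\mu-\mu|/2)\le\tfrac43\inf_{\tilde\mu}\sup_\mu\mathbb E\,L(|\tilde\mu-\mu|).$$

There is no trade-off between the two constants. The achievable pairs $(a,b)$ are exactly those with $a\ge2$ and $b\ge4/3$.

**Theorem 1.2.** *Let $n\ge1$ and $a,b\ge1$, with $a<2$ or $b<4/3$. There is a density for which no estimator $\tilde\mu$ satisfies $\sup_\mu\Pr(|\tilde\mu-\mu|>a\epsilon)\le b\,\delta_{\rm opt}(\epsilon)$ for all $\epsilon>0$.*

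Algorithm 1 examines the shortest intervals of posterior mass $s$, for $s\in(1/4,1/2)$, and records which side of the median each lies on. It then moves away from the median at random. It moves often enough to compete with these intervals, and rarely enough to preserve its performance at high confidence.

**Confidence intervals for all losses** Let $W$ denote the width of an estimator's output interval. The estimator's *failure probability* is the supremum over $\mu$ of the probability that the interval misses $\mu$. Let $\mathrm{Alg}_\delta$ be the set of interval estimators with failure probability at most $\delta$, and put

$$R_{\rm opt}(\delta,L)=\inf_{\mathcal A\in\mathrm{Alg}_\delta}\sup_\mu\mathbb E\,L(W).$$

Theorem 1.3 of [GLPV23] attains this value for a given $L$.

For $b>1$, let $\lambda>0$ solve $(e^\lambda-1)/\lambda=b$. For $b=1$, let $\lambda=0$. Define

$$\Phi_1(\delta)=\sqrt{2\delta},\qquad \Phi_b(\delta)=\frac\delta\lambda\Big(\ln\Big(1+\frac\lambda\delta\Big)+b-1\Big)\quad(b>1).$$

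**Theorem 1.3.** *For every $P$, $n$, $\delta\in(0,1)$ and $b\ge1$, Algorithm 2 has failure probability at most $\Phi_b(\delta)$, and for all $\mu$ and all losses $L$,*

$$\mathbb E\,L(W)\le b\,R_{\rm opt}(\delta,L).$$

The function $\Phi_b$ is optimal up to $O_b(\delta)$, even if intervals may be stretched by an arbitrary constant.

**Theorem 1.4.** *For every $b\ge1$ there is a constant $C_b$ with the following property. For all $n\ge2$, $a\ge1$ and $\delta\in(0,1)$, there is a density for which every interval estimator satisfying*

$$\sup_\mu\mathbb E\,L(W/a)\le b\,R_{\rm opt}(\delta,L)\quad\text{for all losses }L\tag{1}$$

*has failure probability at least $\Phi_b(\delta)-C_b\delta$.*

A constant factor more samples restores the original coverage.

**Corollary 1.5.** *For every $\kappa>0$ there are $K$ and $\delta_0>0$ such that the following holds for all $P$, $n$ and $\delta\in(0,\delta_0]$. A single interval estimator using $Kn$ samples has failure probability at most $\delta$, and its mean loss is at most $1+\kappa$ times the $n$-sample optimum $R_{\rm opt}(\delta,L)$ for every loss $L$.*

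Algorithm 2 offers larger and larger widths. Each width goes to those remaining data sets on which it is least likely to miss. The schedule of offers is randomly delayed, and the law of the delay produces $\Phi_b$.

For the lower bounds, we show that any finite mixture of finitely supported posteriors on $\mathbb Z$ arises, approximately, from $n\ge2$ i.i.d. samples of a smooth density. Appendix A.1 extends the upper bounds to every norm on $\mathbb R^d$, with 3 in place of 2 in Theorem 1.1. Our results are statistical, and we make no claims about running time.

## 2 Related work

Best equivariant location estimators go back to Pitman [Pit39], and their minimaxity belongs to Hunt–Stein theory [Kie57]. Equivariant and minimax intervals were studied by Valand [Val68] and Zehnwirth [Zeh75], and the threshold loss by Abrams et al. [AGL+10]. The closest work to ours is [GLPV23], whose optimal values are our benchmarks. The reductions in Section 3.1 come from this literature, and we do not claim them as new.

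Exact optimality under many losses is known for special families. Rukhin [Ruk78] described the models whose posteriors are symmetric and unimodal, so that the Bayes estimator does not depend on the even loss. Schulman and Vazirani [SV05] call an estimator *majorizing* if it is optimal at every accuracy, and they prove that the sample mean is the unique such estimator for a Gaussian. Theorems 1.1 and 1.2 determine how nearly majorizing an estimator can be for an arbitrary distribution.

Weaker constants follow from standard arguments. The posterior median achieves $(a,b)=(2,2)$, because it lies in every interval of mass above $1/2$. So does a posterior sample, by the argument of Cover and Hart [CH67; Gne12]. Our contribution for point estimation is the optimal pair and the matching lower bounds. We know of no earlier counterpart to Theorems 1.3 and 1.4. Randomly offsetting a geometric schedule is a familiar device in online bidding [CKNY08].

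Other recent work seeks explicit finite-sample rates. These are given by smoothed Fisher information in [GLPV22] and by the Hellinger modulus in [CV25; WG26]. Compton and Valiant [CV25] nearly attain the two-point testing rate for unimodal densities and show that it is unattainable in general. Wang and Gao [WG26] attain it up to constants for symmetric log-concave densities, even unknown ones. We compare directly with the minimax value and need no shape constraint. For mean estimation over nonparametric classes, the difference between estimators that know $\delta$ and those that do not was studied by Devroye et al. [DLLO16].

## 3 Point estimator for all confidence levels

Section 3.1 reduces the problem to a question about a single posterior. Section 3.2 answers that question and proves Theorem 1.1.

### 3.1 Reduction to the posterior

**Definition 3.1.** *Let $Y=(x_2-x_1,\dots,x_n-x_1)$ and $V=\mu-x_1$. Their joint law does not depend on $\mu$. The* posterior *$\pi_y$ is the conditional law of $V$ given $Y=y$. For $w\ge0$, let*

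$$e_y(w)=1-\max_c\pi_y([c,c+w]).$$

*A maximizing interval is a* best window *of width $w$. An estimator is* equivariant *if its output is $x_1$ plus a point or interval that depends only on $Y$ and on independent randomness.*

If $P$ has a density, then $\pi_Y$ is the normalized likelihood with the origin placed at $x_1$. The function $1-e_y$ is Lévy's concentration function. Thus the maximum is attained, and $e_y$ is nonincreasing, right-continuous and tends to 0.

The next lemma is a form of Hunt–Stein averaging; compare [GLPV23, Proposition 4.5]. Its proof and the measurability details are in Appendix A.

**Lemma 3.2.** *For every point or interval estimator $\mathcal A$ and every $\eta>0$, there is an equivariant estimator $\mathcal A'$ such that, for all measurable $\varphi$ with values in $[0,1]$,*

$$\mathbb E\,\varphi(\mathcal A'-\mu)\le\sup_\mu\mathbb E\,\varphi(\mathcal A-\mu)+\eta.$$

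**Fact 3.3** (cf. [GLPV23, Theorem 1.2]). *For all $\epsilon\ge0$, $\delta_{\rm opt}(\epsilon)=\mathbb E\,e_Y(2\epsilon)$.*

*Proof.* Given $Y$ and its own randomness, an equivariant estimator fails with probability at least $e_Y(2\epsilon)$. The center of a best window attains this. Lemma 3.2 extends the lower bound to all estimators. $\square$

**Fact 3.4.** *Let $b\ge1$, and let $X,X'$ take values in $[0,\infty]$. If $\Pr(X>t)\le b\Pr(X'>t)$ for all $t\ge0$, then $\mathbb EL(X)\le b\,\mathbb EL(X')$ for every nonnegative nondecreasing $L$ on $[0,\infty]$.*

*Proof.* Taking limits gives $\Pr(X\ge t)\le b\Pr(X'\ge t)$ for $t\in(0,\infty]$, and the case $t=0$ is trivial. Hence $\Pr(L(X)>s)\le b\Pr(L(X')>s)$ for all $s$. Integrate over $s\ge0$. $\square$

### 3.2 A random posterior quantile

Fix a posterior $\pi$, with quantile function $G(u)=\inf\{v:\pi((-\infty,v])\ge u\}$. For each *level* $s\in(0,1]$, choose an open interval $J_s\subseteq(0,1)$ of length $s$ that minimizes the diameter of $G(J_s)$. Call this diameter $D(s)$. Thus $J_s$ is a shortest interval of mass $s$, written in quantile coordinates, and $D$ is nondecreasing.

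---

**Algorithm 1** Point estimator for all confidence levels

---

Input: distribution $P$, samples $x_1,\dots,x_n$

1. Form the posterior $\pi_Y$, its quantile function $G$, and the intervals $J_s$.
2. Give each level $s\in(\frac14,\frac12)$ a type: $\mathsf L$ if $J_s\subseteq(0,\frac12)$, $\mathsf R$ if $J_s\subseteq(\frac12,1)$, and $\mathsf M$ if $\frac12\in J_s$.
3. For each type $c$ and $\tau\in[\frac14,\frac12]$, let $\ell_c(\tau)$ be the Lebesgue measure of the type-$c$ levels below $\tau$, and set
$$A_c(\tau)=\max_{1/4\le\sigma\le\tau}\frac{4\ell_c(\sigma)}{3\sigma}.$$
4. Draw $U\in[\frac14,\frac34]$ with $\Pr(U\le\tau)=A_{\mathsf L}(\tau)$ and $\Pr(U\ge1-\tau)=A_{\mathsf R}(\tau)$ for $\tau\in[\frac14,\frac12)$. Put the remaining probability on $U=\frac12$.
5. Return $\hat\mu=x_1+G(U)$.

---

Each $A_c$ is continuous and nondecreasing, and $A_c(1/4)=0$. Also, $\ell_c(\sigma)/\sigma$ is at most the integral of $1/s$ over the type-$c$ levels. Therefore

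$$A_{\mathsf L}(\tfrac12)+A_{\mathsf M}(\tfrac12)+A_{\mathsf R}(\tfrac12)\le\tfrac43\ln2<1.$$

So Step 4 is well defined, and $\Pr(U=\frac12)\ge A_{\mathsf M}(\frac12)$. For a centered Gaussian, all levels have type $\mathsf M$ and the algorithm returns the sample mean.

The analysis uses the following inequality. For $1/4\le g\le p\le1/2$,

$$\frac{4g-1}{3g}(1-p-g)\le\frac{(4g-1)(1-2g)}{3g}=\frac{g^2-(3g-1)^2}{3g}\le\frac p3.\tag{2}$$

Equality holds at $g=p=1/3$, which corresponds to the second example of the introduction.

**Lemma 3.5.** *Let $\Gamma(u,q)=\sup\{s\le q:u\in J_s\}$, with $\sup\emptyset=0$. For every $q\in[0,1]$,*

$$\mathbb E\,\Gamma(U,q)\ge\frac{4q-1}3.$$

*Proof.* The claim is trivial for $q\le1/4$.

If $s$ has type $\mathsf L$, then $J_s$ is a subinterval of $(0,\frac12)$ of length $s>\frac14$, so it contains $[\frac14,s)$. Hence $U<s$ implies $U\in J_s$. Likewise, $U>1-s$ implies $U\in J_s$ for type $\mathsf R$, and $U=\frac12$ implies it for type $\mathsf M$. For a level $s$ of type $c$, the event just named has probability at least $A_c(s)$.

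*Case $1/4<q\le1/2$.* Split the expectation over the disjoint events $U<\frac12$, $U=\frac12$ and $U>\frac12$, associated with types $\mathsf L$, $\mathsf M$ and $\mathsf R$. For every type-$c$ level $s\le q$, the event associated with $c$ contributes at least

$$sA_c(s)\ge\tfrac43\ell_c(s).$$

Taking the supremum over such $s$ shows that it contributes at least $\frac43\ell_c(q)$. This also holds if there is no such $s$, since then $\ell_c(q)=0$. The three contributions sum to at least $\frac43(q-\frac14)$.

*Case $q>1/2$.* Let $p=1-q$, and write $J_q=(l,1-l')$. Then $l+l'=p<\frac12$, so by symmetry we may assume $l'<\frac14$. As $U\le\frac34$, we have $U\in J_q$, and hence $\Gamma(U,q)=q$, whenever $U>p$. If $\Pr(U\le p)=0$, we are done.

Otherwise, let $g\in(\frac14,p]$ be the supremum of the type-$\mathsf L$ levels that are at most $p$. The function $\ell_{\mathsf L}$ is constant on $[g,p]$, and $\ell_{\mathsf L}(\sigma)\le\sigma-\frac14$. Hence

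$$\Pr(U\le p)=A_{\mathsf L}(p)=A_{\mathsf L}(g)=\Pr(U<g)\le\frac{4g-1}{3g}.$$

If $U<g$, then $U\in J_s$ for type-$\mathsf L$ levels $s\le g$ arbitrarily close to $g$, so $\Gamma(U,q)\ge g$. By (2),

$$\mathbb E\,\Gamma(U,q)\ge q-\frac{4g-1}{3g}(q-g)\ge q-\frac p3=\frac{4q-1}3.\qquad\square$$

*Proof of Theorem 1.1.* Condition on $Y$, and let $q=1-e_Y(2\epsilon)$. We claim that

$$\pi_Y\big([G(u)-2\epsilon,\,G(u)+2\epsilon]\big)\ge\Gamma(u,q)\quad\text{for all }u\in(0,1).$$

We may assume $q>0$. A best window of width $2\epsilon$ contains the image under $G$ of an open interval of length $q$, so $D(q)\le2\epsilon$. If $u\in J_s$ with $s\le q$, then every point of $G(J_s)$ is within $D(s)\le2\epsilon$ of $G(u)$. Since $G$ maps Lebesgue measure to $\pi_Y$, the claim follows.

By Lemma 3.5,

$$\Pr(|\hat\mu-\mu|>2\epsilon\mid Y)\le1-\frac{4q-1}3=\tfrac43e_Y(2\epsilon).$$

Taking expectations and using Fact 3.3 proves the first assertion. The same fact shows that $\delta_{\rm opt}$ is right-continuous. Hence $\delta_{\rm opt}(\epsilon_{\rm opt}(\delta))\le\delta$, which gives the second assertion.

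Finally, let $\tilde\mu$ have worst-case mean loss $R$, and let $L_T=\min(L,T)$. Lemma 3.2 gives an equivariant $\mu'$ with $\mathbb EL_T(|\mu'-\mu|)\le R+T\eta$. The law of its error does not depend on $\mu$, so $\Pr(|\mu'-\mu|>\epsilon)\ge\delta_{\rm opt}(\epsilon)$ for all $\epsilon$. Fact 3.4 now gives

$$\mathbb EL_T(|\hat\mu-\mu|/2)\le\tfrac43(R+T\eta).$$

Let $\eta\to0$ and then $T\to\infty$. $\square$

## 4 Confidence-interval estimator for all losses

Section 4.1 bounds the width distribution of every equivariant estimator in $\mathrm{Alg}_\delta$, and constructs an estimator that matches this bound up to the factor $b$. Section 4.2 removes the restriction to equivariant competitors.

### 4.1 Comparison with equivariant estimators

Let $c_w$ be the nonincreasing rearrangement of the random variable $e_Y(w)$:

$$c_w(t)=\sup\{c\in[0,1]:\Pr(e_Y(w)\ge c)\ge t\}\quad\text{for }0<t\le1.$$

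Set $c_w(t)=0$ for $t>1$, and define

$$\rho(w)=\min\Big\{r\in[0,1]:\int_r^1c_w(t)\,dt\le\delta\Big\}.$$

**Lemma 4.1.** *Every equivariant estimator with failure probability at most $\delta$ has $\Pr(W>w)\ge\rho(w)$ for all $w\ge0$. This holds even if it may output the whole line.*

*Proof.* Let $\varphi(y)=\Pr(W\le w\mid Y=y)$ and $r=\Pr(W>w)$. The failure probability is at least $\mathbb E[\varphi(Y)e_Y(w)]$. Among $[0,1]$-valued weights with mean $1-r$, this expectation is smallest when the weight is placed on the lowest values of $e_Y(w)$. Hence $\delta\ge\int_r^1c_w$. $\square$

For $w\le w'$, we have $c_w\ge c_{w'}$ and $\int_0^1(c_w-c_{w'})=\mathbb E[e_Y(w)-e_Y(w')]$. So $w\mapsto\int_r^1c_w$ is nonincreasing, right-continuous and tends to 0. For each $r$ there is therefore a smallest width $w(r)\ge0$ with $\rho(w(r))\le r$.

Let $\gamma=\sqrt{2\delta}$ if $b=1$, and $\gamma=\delta$ if $b>1$. For $u,r\in[0,1]$, define the delayed schedule

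$$m_u(r)=r+(\lambda r+\gamma)\int_0^ue^{\lambda s}\,ds.$$

We will use the identities

$$\partial_rm_u(r)=e^{\lambda u},\qquad\partial_um_u(r)=(\lambda r+\gamma)e^{\lambda u},\qquad\int_0^1e^{\lambda u}\,du=b.\tag{3}$$

The integer $N$ below depends only on $\delta$ and $b$. It is chosen in the proof of Proposition 4.2.

---

**Algorithm 2** Confidence interval for all losses

---

Input: distribution $P$, samples $x_1,\dots,x_n$, parameters $\delta$ and $b$

1. Draw $u\sim\mathrm{Unif}[0,1]$. For $0\le k\le N$, set $r_k=1-k/N$, $w_k=w(r_k)$ and $M_k=\min(1,m_u(r_k))$.
2. For $k=1,\dots,N-1$:

   (a) Stop if $e_Y(w_k)<h_k$, and stop with probability $p_k$ if $e_Y(w_k)=h_k$. Here $h_k,p_k\in[0,1]$ are chosen so that, given $u$, the probability of passing stages $1,\dots,k$ without stopping is exactly $M_k$.

   (b) On stopping, return $x_1$ plus a best window of width $w_k$.

3. If no stage stopped, return the single point $[x_1,x_1]$.

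---

The probability in Step 2(a) is over $Y$ and the tie-breaking coins, so $h_k$ and $p_k$ do not depend on the observed data. They exist because $1=M_0\ge M_1\ge\dots\ge M_{N-1}>0$: take $h_k$ to be the appropriate quantile of $e_Y(w_k)$ among the runs that reach stage $k$.

**Proposition 4.2.** *For large enough $N$, Algorithm 2 has failure probability at most $\Phi_b(\delta)$, and $\Pr(W>w)\le b\rho(w)$ for all $w\ge0$.*

*Proof.* *Width.* Let $k$ be the largest index in $\{0,\dots,N-1\}$ with $r_k\ge\rho(w)$. Then $w_j\le w$ for $j\le k$, and $r_{k+1}\le\rho(w)$. The event $W>w$ requires stopping at one of the stages $k+1,\dots,N-1$. By (3),

$$\Pr(W>w\mid u)\le M_k-M_{N-1}\le e^{\lambda u}(r_k-r_{N-1})=e^{\lambda u}r_{k+1}\le e^{\lambda u}\rho(w).$$

Averaging over $u$ gives $b\rho(w)$.

*Failure probability.* Fix $u$. The runs that pass stage $k$ have total probability $M_k$ and satisfy $e_Y(w_k)\ge h_k$. Thus $h_k\le c_{w_k}(M_k)$.

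The runs that stop at stage $k$ have total probability $M_{k-1}-M_k\le e^{\lambda u}/N$, and each misses with conditional probability at most $h_k$. If $m_u(r_k)\ge1$, their total probability is zero. Counting Step 3 as a failure, we obtain

$$\Pr(\text{miss}\mid u)\le m_u(1/N)+\frac1N\sum_{k=1}^{N-1}e^{\lambda u}\,c_{w_k}(m_u(r_k)).$$

Now average over $u$, substituting $t=m_u(r_k)$ in the $k$th term. By (3), the definition of $w_k$, and the bound $c_{w_k}\le1$,

$$\int_0^1e^{\lambda u}c_{w_k}(m_u(r_k))\,du\le\frac1{\lambda r_k+\gamma}\int_{r_k}^1c_{w_k}(t)\,dt\le\frac{\min(\delta,1-r_k)}{\lambda r_k+\gamma}.$$

As $N\to\infty$, the resulting bound on the failure probability converges to the left side of

$$\int_0^1m_u(0)\,du+\int_0^1\frac{\min(\delta,1-r)}{\lambda r+\gamma}\,dr\;<\;\int_0^1m_u(0)\,du+\int_0^1\frac{\delta\,dr}{\lambda r+\gamma}.$$

For $b=1$, the right side is $\gamma/2+\delta/\gamma=\sqrt{2\delta}$. For $b>1$, it is

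$$\frac{\gamma(b-1)}\lambda+\frac\delta\lambda\ln\Big(1+\frac\lambda\gamma\Big)=\Phi_b(\delta).$$

The inequality is strict, so a finite $N$ depending only on $\delta$ and $b$ suffices. $\square$

### 4.2 Comparison with all estimators

*Proof of Theorem 1.3.* Proposition 4.2 bounds the failure probability. Fix a loss $L$ and an estimator in $\mathrm{Alg}_\delta$ with worst-case mean loss $R$. Let $L_T=\min(L,T)$, and set $L_T(\infty)=T$.

Lemma 3.2 gives an equivariant estimator with failure probability at most $\delta+\eta$ and mean $L_T$-loss at most $R+T\eta$. Replace its output by the whole line with probability $\eta/(\delta+\eta)$. The failure probability is now at most $\delta$, and the mean $L_T$-loss is at most $R+T\eta+T\eta/\delta$.

By Lemma 4.1, Proposition 4.2 and Fact 3.4, the width of Algorithm 2 satisfies

$$\mathbb EL_T(W)\le b\,(R+T\eta+T\eta/\delta).$$

Let $\eta\to0$ and then $T\to\infty$, and take the infimum over $\mathrm{Alg}_\delta$. $\square$

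Corollary 1.5 is proved in Appendix B.

## 5 Lower bounds

With one sample, the posterior is the reflection of $P$ and can be chosen freely. With more samples, it is a random product of translates of the density. Section 5.1 shows that we can still prescribe it. Sections 5.2 and 5.3 then prove Theorems 1.2 and 1.4.

### 5.1 Prescribing the posterior

**Lemma 5.1.** *Let $n\ge2$ and $\eta>0$. Let $\nu_1,\dots,\nu_J$ be finitely supported distributions on $\mathbb Z$, and let $\omega_1,\dots,\omega_J\ge0$ sum to 1. There are a smooth, compactly supported density and disjoint Borel sets $E_1,\dots,E_J$ such that:*

1. *$\sum_j|\Pr(Y\in E_j)-\omega_j|\le\eta$.*
2. *For almost every $y\in E_j$, the posterior $\pi_y$ is the law of $t+g\xi+\zeta$, where $\xi\sim\nu_j$, $|\zeta|\le\frac12$, and the numbers $t\in\mathbb R$ and $g\in[1,2]$ depend only on $y$.*

*The same holds for $n=1$ if $J=1$.*

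*Proof.* For $n=J=1$, take the law of $-(\xi+\zeta)$, where $\zeta$ is independent of $\xi$ and has a smooth density supported in $[-\frac12,\frac12]$. Assume now that $n\ge2$.

*Construction.* Take large integers $M$ and $K$. Assign each $n$-element set $S\subseteq[M]$ a class $j(S)$, so that the fraction of sets in class $j$ tends to $\omega_j$ as $M\to\infty$. Choose reals $v_1,\dots,v_M$ and $g_S\in[1,2]$ that are jointly linearly independent over $\mathbb Q$. Draw a uniform *label* $I\in[M]$, and put

$$Z=v_I+\sum_{S\ni I}\xi_S\,g_S.$$

Given $I$, the coefficients $\xi_S$ are independent. If $I=\min S$, then $\xi_S\sim\nu_{j(S)}$. Otherwise $\xi_S$ is uniform on $\{-K,\dots,K\}$.

Let $P$ be the law of $-(Z+\zeta)$, where $\zeta$ is independent of $Z$ and has a smooth density supported in $[-\sigma,\sigma]$. Choose $\sigma\le\frac12$ so small that distinct differences of support points of $Z$ are more than $4\sigma$ apart.

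Observing $Y$ is then equivalent to observing the differences of the $Z_i$ and the differences of the $\zeta_i$ separately. These two collections are independent, and $V=Z_1+\zeta_1$. So it suffices to find the law of $Z_1$ given the differences of the $Z_i$. By linear independence, these differences reveal exactly the differences of each coefficient.

*The conditional law.* The coefficients of $v_1,\dots,v_M$ show whether the $n$ labels are distinct. If they are, these coefficients also identify the label of each sample. Suppose so, and let $S$ be the set of labels.

For $S'\ne S$, some label lies outside $S'$, and the corresponding sample has coefficient zero on $g_{S'}$. The coefficient of $g_{S'}$ is therefore determined in every sample. Only the coefficients $\xi^{(1)},\dots,\xi^{(n)}$ of $g_S$ remain unknown. Given the labels, they are independent of all other coefficients.

Let sample $i$ carry the label $\min S$, and let $d_k=\xi^{(k)}-\xi^{(i)}$. Let $[-R,R]$ contain the supports of all the $\nu_j$. If every $|d_k|\le K-R$, then the probability, given the labels, of these differences together with $\xi^{(i)}=z$ is

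$$\nu_{j(S)}(z)\,(2K+1)^{-(n-1)}.$$

Thus $\xi^{(i)}$ has conditional law $\nu_{j(S)}$, and $Z_1=t+g_S\xi^{(i)}$ for a known $t$.

Let $E_j$ be the set of values of $Y$ for which the labels are distinct, $j(S)=j$, and every $|d_k|\le K-R$. We have proved property 2. Property 1 follows by taking $M$ and $K$ large. $\square$

Property 1 also implies that $Y$ lies outside $\bigcup_jE_j$ with probability at most $\eta$.

### 5.2 Optimality of Algorithm 1

*Proof of Theorem 1.2.* Suppose that, for the density chosen below, some estimator has the stated guarantee.

*Case $a<2$.* Let $P$ be the standard exponential distribution. Then $X=\min_ix_i-\mu$ is exponential with rate $n$ and is independent of $Y$. By Fact 3.3, $\delta_{\rm opt}(\epsilon)=e^{-2n\epsilon}$.

For $\eta\le1/4$, Lemma 3.2 gives an equivariant estimator. Write it as $\min_ix_i-\Delta$, where $\Delta$ is independent of $X$. Then

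$$\Pr(|X-\Delta|>a\epsilon)\le be^{-2n\epsilon}+\eta\quad\text{for all }\epsilon>0.$$

Choose $\epsilon_0$ with $be^{-2n\epsilon_0}=1/4$, and let $d_0=a\epsilon_0+2/n$. This number does not depend on $\eta$. A union bound gives $\Pr(\Delta\le d_0)\ge\frac12-e^{-2}\ge\frac14$. By independence,

$$\tfrac14e^{-n(a\epsilon+d_0)}\le\Pr(X-\Delta>a\epsilon)\le be^{-2n\epsilon}+\eta.$$

Letting $\eta\to0$ and then $\epsilon\to\infty$ contradicts $a<2$.

*Case $b<4/3$.* Take a large integer $H$ and an integer $D>2aH$. Let $\nu_1$ put mass $1/3$ at 0 and spread mass $2/3$ uniformly over $\{D+1,\dots,D+H\}$. Let $\nu_2$ be a point mass. Apply Lemma 5.1 with weights $\omega$ and $1-\omega$, for any $\omega\in(0,1]$. If $n=1$, use $\nu_1$ alone and $\omega=1$.

On $E_1$, the posterior consists of a spike of mass $1/3$ and diameter at most 1, and a lump of mass $2/3$ and diameter at most $2H$. They are at least $D$ apart. On $E_2$, the posterior has diameter at most 1. Therefore

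$$\delta_{\rm opt}(\tfrac12)+\delta_{\rm opt}(H)\le\omega+3\eta.$$

Fix $y\in E_1$ and any point. Consider its two posterior failure probabilities, at radii $a/2$ and $aH$.

- If the larger interval around the point misses the lump, both failure probabilities are at least $2/3$.
- Otherwise, both intervals miss the spike. The larger fails with probability at least $1/3$. The smaller is compatible with at most $a+2$ values of $\xi$, so it fails with probability at least $1-(a+2)/H$.

In either case the sum is at least $\frac43-\frac{a+2}H$. By Lemma 3.2, the assumed guarantee forces

$$(\omega-\eta)\Big(\frac43-\frac{a+2}H\Big)\le b(\omega+3\eta)+2\eta.$$

This is false for large $H$ and small $\eta$. $\square$

The second case uses only two accuracies. For $n\ge2$, taking $\omega$ small makes both failure probabilities as small as we like. So the factor $4/3$ is needed even at high confidence.

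### 5.3 Optimality of Algorithm 2

Assigning widths to data sets is a transportation problem. The functions $\alpha$ and $\beta$ below play the role of its dual variables.

**Lemma 5.2.** *Let $\alpha,\beta:[0,1]\to[0,1]$ be continuous and nonincreasing, with*

$$\int_r^1(\alpha(t)-\beta(r))_+\,dt\le\delta\quad\text{for all }r\in[0,1].\tag{4}$$

*For all $n\ge2$, $a,b\ge1$ and $\theta>0$, there is a density for which every estimator satisfying (1) has failure probability at least $\int_0^1\alpha-b\int_0^1\beta-\theta$.*

*Proof.* After multiplying $\alpha$ and $\beta$ by a constant slightly below 1, we may assume that (4) holds with some $\delta'<\delta$. Take $J$ large and $\eta\le(\delta-\delta')/2$ small. For $1\le j\le J$ and $0\le k\le J$, set

$$\alpha_j=\alpha(j/J),\qquad r_k=1-k/J,\qquad\beta_k=\beta(r_k),\qquad p_{jk}=(\alpha_j-\beta_k)_+.$$

Then $\beta_k$ is nondecreasing in $k$, and $p_{jk}$ is nonincreasing in $k$.

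*The density.* Choose integers $1=H_0<H_1<\dots<H_{J+1}$ such that, with $w_k=2H_k$, we have $(aw_k+2)/H_{k+1}\le\eta$. Let $\nu_j$ be the mixture of the uniform distributions on $\{1,\dots,H_i\}$, for $0\le i\le J+1$, in which the components with $i>k$ have total weight $p_{jk}$. Apply Lemma 5.1 with equal weights $1/J$.

For $y\in E_j$, the posterior components with $i\le k$ fit together in an interval of width $w_k$. An interval of width $aw_k$ captures at most an $\eta$ fraction of each later component. Hence

$$e_y(w_k)\le p_{jk},\qquad e_y(aw_k)\ge p_{jk}-\eta.\tag{5}$$

*The benchmarks.* Fix $k$. Consider the estimator that covers the entire posterior when $Y\in E_j$ with $j\le J-k$, and otherwise returns a best window of width $w_k$. By (4), (5) and the monotonicity of $\alpha$, its failure probability is at most

$$\frac1J\sum_{j>J-k}p_{jk}+2\eta\le\int_{r_k}^1(\alpha(t)-\beta_k)_+\,dt+2\eta\le\delta.$$

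For the loss $L_k(w)=\mathbb 1[w>w_k]$, this gives $R_{\rm opt}(\delta,L_k)\le r_k+\eta$.

*The lower bound.* Let $\mathcal A$ satisfy (1). By Lemma 3.2, there is an equivariant estimator $\mathcal A'$ whose failure probability exceeds that of $\mathcal A$ by at most $\eta$, and whose width satisfies

$$\Pr(W>aw_k)\le br_k+(b+1)\eta\quad\text{for all }k.$$

Let $k^*$ be the least $k$ with $W\le aw_k$. Since $r_J=0$, such a $k$ exists except with probability $(b+1)\eta$. Set $k^*=J$ when it does not. Using $b\ge1$, $r_0=1$ and summation by parts,

$$\begin{aligned}\mathbb E\beta_{k^*}&=\beta_0+\sum_{k=0}^{J-1}(\beta_{k+1}-\beta_k)\Pr(k^*>k)\\&\le b\Big(\beta_0r_0+\sum_{k=0}^{J-1}(\beta_{k+1}-\beta_k)r_k\Big)+(b+1)\eta\\&=\frac bJ\sum_{k=1}^J\beta_k+(b+1)\eta.\end{aligned}$$

Condition on $Y\in E_j$ and on the randomness of $\mathcal A'$. If $W\le aw_{k^*}$, then by (5) the interval misses with probability at least $\alpha_j-\beta_{k^*}-\eta$. The failure probability of $\mathcal A$ is therefore at least

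$$\frac1J\sum_{j=1}^J\alpha_j-\frac bJ\sum_{k=1}^J\beta_k-O_b(\eta).$$

The two sums are Riemann sums, so large $J$ and small $\eta$ give the result. $\square$

*Proof of Theorem 1.4.* We may assume that $\delta$ is smaller than a constant depending on $b$. For larger $\delta$, a large enough $C_b$ makes the claim trivial. We apply Lemma 5.2 with $\theta=\delta$.

For $b=1$, take

$$\alpha(t)=1-t,\qquad\beta(r)=(1-r-\sqrt{2\delta})_+.$$

The integral in (4) is at most the area of a right triangle with legs $\sqrt{2\delta}$, which is $\delta$. Moreover, $\int\alpha-\int\beta=\sqrt{2\delta}-\delta$.

For $b>1$, let $B=e^\lambda$ and $c=\delta/(\lambda-1+e^{-\lambda})$. We may assume $c\le1$. Take

$$\alpha(t)=\min(1,c/t),\qquad\beta(r)=\min(1,c/(Br)),$$

both equal to 1 at zero. If $\beta(r)=1$, the integral in (4) vanishes. Otherwise it is at most

$$\int_r^{Br}\Big(\frac ct-\frac c{Br}\Big)dt=c\,(\lambda-1+e^{-\lambda})=\delta.$$

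Since $b=(B-1)/\lambda$, we have $c(1-b/B)=\delta/\lambda$. Therefore

$$\int_0^1\alpha-b\int_0^1\beta=c\Big(1+\ln\frac1c\Big)-\frac{bc}B\Big(1+\ln\frac Bc\Big)=\frac\delta\lambda\ln\frac1\delta+O_b(\delta).$$

This differs from $\Phi_b(\delta)$ by $O_b(\delta)$. $\square$

## A Missing details from Section 3

*Proof of Lemma 3.2.* Write $F(s,y)=\mathcal A(s,s+y_1,\dots,s+y_{n-1})-s$, suppressing the randomness of $\mathcal A$. Then $\mathcal A-\mu=F(x_1,Y)-V$.

Draw $\Xi\sim\mathrm{Unif}[-t,t]$ independently, and let $\mathcal A'$ output $x_1+F(\Xi,Y)$. This estimator is equivariant, and $\mathcal A'-\mu=F(\Xi,Y)-V$.

Now draw $\mu\sim\mathrm{Unif}[-t,t]$ independently of the noise. Given $(Y,V)$, the sample $x_1$ is uniform on $[-t-V,t-V]$. The laws of $(x_1,Y,V)$ and $(\Xi,Y,V)$ are therefore within total variation distance $\mathbb E\min(1,|V|/(2t))$, which is at most $\eta$ for large $t$. The lemma follows because an average over $\mu$ is at most the supremum. $\square$

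**Measurability** We use the following theorem of Brown and Purves [BP73]. Suppose a Borel function is defined on a Borel subset of a product of Polish spaces, with $\sigma$-compact sections. If it is lower semicontinuous on each section and attains its minimum there, then it has a Borel choice of minimizer.

This applies to best windows, since $c\mapsto\pi_y([c,c+w])$ is upper semicontinuous and vanishes at infinity. It also applies to $J_s=(l,l+s)$. The diameter of $G(J_s)$ is the supremum of $G(u')-G(u)$ over rationals $l<u\le u'<l+s$. This is jointly Borel, and it is lower semicontinuous in $l\in[0,1-s]$. Infinite values are handled by composing with $\arctan$. Finally, $\Gamma(\cdot,q)$ is lower semicontinuous because the $J_s$ are open.

### A.1 Higher dimensions

Fix any norm on $\mathbb R^d$, and let $B(c,\epsilon)$ denote a closed ball. Define $Y$, $V$ and $\pi_y$ as before, and let $e_y(w)=1-\max_c\pi_y(B(c,w/2))$. Section 3.1 carries over with $\Xi$ uniform on a large cube.

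**Theorem A.1.** *For every distribution and every norm on $\mathbb R^d$, Theorem 1.3 holds for confidence balls, with $W$ the diameter. There is also a single estimator satisfying*

$$\Pr(\|\hat\mu-\mu\|>3\epsilon)\le\tfrac43\delta_{\rm opt}(\epsilon)\quad\text{for all }\mu\text{ and all }\epsilon\ge0.$$

We do not know whether 3 can be replaced by 2 when $d\ge2$.

*Proof.* The proof of Theorem 1.3 uses only Section 3.1 and the stated properties of $e_y$, so it applies unchanged.

For the second claim, fix a posterior $\pi$, and let $Q(\epsilon)=\max_c\pi(B(c,\epsilon))$. By Fact 3.3, it suffices to find a probability measure $\nu$, depending measurably on $y$, such that

$$\int\pi(B(c,3\epsilon))\,d\nu(c)\ge\frac{4Q(\epsilon)-1}3\quad\text{for all }\epsilon\ge0.\tag{6}$$

*Finitely many radii.* Fix $\bar\epsilon$ with $Q(\bar\epsilon)>1/2$. Consider radii $\epsilon_1<\dots<\epsilon_m$ that include $\bar\epsilon$. We may assume that every $q_j=Q(\epsilon_j)$ exceeds $q_0=1/4$, since (6) is trivial at the other radii.

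Let $B_j=B(c_j,\epsilon_j)$ have mass $q_j$, and put $v_{ij}=\pi(B(c_i,3\epsilon_j))$. The numbers $v_{ij}$ are nondecreasing in $j$. By the triangle inequality,

$$v_{ij}\ge q_j\quad\text{if }i\le j\text{ and }B_i\cap B_j\ne\emptyset.\tag{7}$$

Let $h$ be the first index with $q_h>1/2$. For $j=1,\dots,h-1$ in order, place on $c_j$ the least mass $\nu_j\ge0$ for which

$$\sum_{i\le j}\nu_iv_{ij}\ge\frac{4q_j-1}3.\tag{8}$$

By induction, $\nu_j\le\frac43(q_j-q_{j-1})/q_j$. The total mass placed is thus at most $\frac43\ln2<1$. Put the remainder on $c_h$. Then (6) holds at $\epsilon_j$ for $j<h$.

Now let $k\ge h$ and $p=1-q_k<1/2$. The balls $B_h$ and $B_k$ intersect, since both have mass above $1/2$. Let $I$ be the set of $i<h$ with $\nu_i>0$ and $B_i\cap B_k=\emptyset$. By (7), $v_{ik}\ge q_k$ for every index outside $I$ that carries mass. So we may assume that $I$ is nonempty.

Let $j=\max I$ and $g=q_j\le p$. The balls indexed by $I$ each have mass above $1/4$ and lie in a set of mass $p<1/2$, so they intersect pairwise. Hence $v_{ik}\ge v_{ij}\ge g$ for $i\in I$. Since $\nu_j>0$, equality holds in (8), which gives $\sum_{i\in I}\nu_i\le(4g-1)/(3g)$. By (2), the left side of (6) at $\epsilon_k$ is at least

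$$q_k-\frac{4g-1}{3g}(q_k-g)\ge q_k-\frac p3=\frac{4q_k-1}3.$$

*All radii.* Every measure constructed above is supported on the compact set $\{c:\pi(B(c,\bar\epsilon))\ge1/4\}$. For each $\epsilon$, condition (6) is closed under weak convergence, because its integrand is bounded and upper semicontinuous. By compactness, one $\nu$ satisfies all the conditions.

By right-continuity, it is enough to impose (6) at rational radii. So the feasible pairs $(y,\nu)$ form a Borel set with nonempty sections. By the Jankov–von Neumann theorem [Kec95, Theorem 18.1], such a set has a universally measurable selection. This selection agrees almost everywhere with a Borel one. $\square$

## B Missing details from Section 4

*Proof of Corollary 1.5.* Let $b=\sqrt{1+\kappa}$, and choose $K\ge3$ with $\binom K2b^{-(K-3)}\le1$. Given any $n$-sample estimator in $\mathrm{Alg}_\delta$, run it independently on $K$ disjoint batches. Keep the three shortest intervals. Output the interval from the median of their left endpoints to the median of their right endpoints.

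If two of the three intervals contain $\mu$, so does the output. A failure thus requires two of the $K$ runs to fail, which has probability at most $K^2\delta^2$.

Two of the three intervals start no later than the output, and two end no earlier. So one of them contains the output. Fix $\mu$ and $w$, and let $r$ be the probability that a single run has width above $w$. The output has width above $w$ only if at least $K-2$ runs do. This has probability at most

$$\min\Big(1,\tbinom K2r^{K-2}\Big)\le br,$$

where we use the first term if $r\ge1/b$ and the second otherwise.

By Fact 3.4, for every loss $L$, the $Kn$-sample optimum at failure probability $K^2\delta^2$ is at most $b$ times the $n$-sample optimum at $\delta$. Now apply Theorem 1.3 with $Kn$ samples and parameters $K^2\delta^2$ and $b$. The resulting estimator has mean loss at most

$$b^2R_{\rm opt}(\delta,L)=(1+\kappa)R_{\rm opt}(\delta,L)$$

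for every $L$. Its failure probability is at most $\Phi_b(K^2\delta^2)=O_\kappa(\delta^2\ln(1/\delta))$, which is at most $\delta$ for all $\delta\le\delta_0(\kappa)$. $\square$
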